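# One Client per Supplier: Tight Ratios for Fair Range k-Supplier in Interleaved Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair range $k$-supplier admits a one-pass $(3+\epsilon)$-approximation when all clients arrive before all suppliers. We ask what remains possible when each optimal supplier is preceded by just *one* of its clients, and we determine the answer. With oracle access to distances and memory polynomial in $k$, the best ratio is 7 without fairness constraints and 9 with them. Under fairness constraints, memory $2^{\Theta(k)}$ is necessary to go below 9 and sufficient to reach $7+\epsilon$. Going below 7 takes memory linear in the stream length. If the ambient metric space is known in advance, the two fair thresholds become 7 and 5, with lower bounds against all streaming algorithms. In the oracle model with uniformly random order, the best ratio is 5, and we also find the optimal success probability.

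## 1 Introduction

Facility selection often has two goals: keeping every client close to a facility, and representing several groups of providers. Fair range $k$-supplier combines them. One selects at most $k$ suppliers, between $\alpha_l$ and $\beta_l$ of them from group $F_l$, to minimize the largest service distance.

In a stream, the difficulty depends on the arrival order. Lu, Yue, Wu, Lin and Guo [12] observe that a supplier may be discarded before anything reveals its importance. They therefore place all clients first, obtain ratio $3+\epsilon$, and leave interleaved arrivals open.

Their assumption excludes far more than their obstruction. The obstruction is a supplier that precedes *every one* of its clients. Call a stream *announced* if this happens to no supplier needed in an optimal solution. Such streams arise when suppliers appear in response to earlier demand, and random orders are announced with high probability when clusters are large. We study the following question.

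> How well can one cluster when a single client announces each optimal supplier, and does fairness change the answer?

### 1.1 Related Work

**Fair range clustering.** The best polynomial-time ratio for $k$-supplier is 3 unless P = NP [8]. Gadekar et al. [5] attain it under group lower bounds, and Lu et al. [12] under two-sided bounds for disjoint groups. Our selection step is a variant of the flow constructions in [9, 12, 13].

**Large-scale setting.** One-pass algorithms for matroid center [10] and fair range $k$-center [13] tolerate any order because every candidate center is itself a client. This fails for $k$-supplier. Kale [10] also notes that ratio 3 is possible if every stored representative precedes its optimal center, which a second pass can ensure (see also [2]). We reuse the summary common to these works and [12], a separated set of clients with nearby suppliers. Our Lemma 3 follows the style of Kale's replacement argument. We know of no earlier guarantee for announced or randomly ordered $k$-supplier streams.

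**Space lower bounds.** The distance-oracle model comes from [3, 7]. We compare executions with an unperturbed execution, as Giliberti et al. [6] do for sliding windows. Our known-space construction resembles the chained index problem of [4], and reductions from disjointness to covering appear in Nisan [14].

### 1.2 Our Contributions

In the table, ratio $\gamma$ means that $\gamma+\epsilon$ is attainable and no ratio below $\gamma$ is. Space is counted per radius guess, in the oracle model, with $m$ groups.

| Order | Constraints | Space | Ratio |
|---|---|---|---|
| Uniformly random, large clusters | Fair range | $O(mk^2)$ | 5 |
| Announced | None | $O(k)$ | 7 |
| Announced | Fair range | $O(mk+2^k)$ | 7 |
| Announced | Fair range | $O(mk)$ | 9 |

- We show that a single range constraint raises the best ratio in polynomial memory from 7 to 9. In client-first streams, by contrast, ratio $3+\epsilon$ is available with or without fairness.
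- We obtain the exact trade-off when the announcing client is only within $\theta\ge1$ times the optimal radius. The two thresholds are $5+2\theta$ and $7+2\theta$.
- We prove that knowing the ambient space lowers both fair thresholds by exactly 2.
- We show that, for optimal clusters of sizes $n_i$ in random order, ratio $5+\epsilon$ is attainable with probability arbitrarily close to $\prod_i n_i/(n_i+1)$. An oracle algorithm with sublinear memory cannot appreciably exceed this probability for any finite ratio.

All proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

An instance of FR-$k$-SUP has clients $C$ and suppliers $F=F_1\sqcup\dots\sqcup F_m$ in a metric space $(U,d)$. A set $S\subseteq F$ is *feasible* if $|S|\le k$ and $\alpha_l\le|S\cap F_l|\le\beta_l$ for all $l$. Its cost is $\max_{c\in C}d(c,S)$, where $d(c,\emptyset)=\infty$. We write $R^*$ for the optimal cost.

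The stream has $n$ items, each a client or a supplier with its group. Clients may repeat. We use two memory models.

- **Oracle model.** The algorithm can query distances only between items that it holds, including the arriving item. It must output held suppliers. It may also have auxiliary memory.
- **Known-space model.** A finite space $(U,d)$ with $M\ge4$ points is given in advance, and items arrive by name. Memory is the number of bits carried from one item to the next, and computation is unrestricted. The output must name suppliers that occurred in the stream.

Our algorithms receive $\epsilon\in(0,1]$ and bounds $0<R_{\min}\le R^*\le R_{\max}<\infty$. They run $g=O(1+\epsilon^{-1}\log(R_{\max}/R_{\min}))$ geometrically spaced guesses $R$ in parallel. One guess is *good*, meaning that $R^*\le R\le(1+\epsilon/6)R^*$.

**Definition 1.** The *lag* of a supplier is its distance to the set of clients that arrived before it. For $\theta\ge1$, a stream is *$\theta$-announced* if it has an optimal solution $S^*$ such that every client is within $R^*$ of a member of $S^*$ with lag at most $\theta R^*$. *Announced* means 1-announced.

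The *greedy net* of a client sequence is built by adding each client that is more than $2R$ from all clients added so far.

**Lemma 1.** *Once scanned, a client is within $2R$ of the net. If $R\ge R^*$, no supplier is within $R^*$ of two clients that are more than $2R$ apart, and so the net has at most $k$ members.*

## 3 Approximation Algorithms for FR-k-SUP

### 3.1 Flow-based Supplier Selection

Each algorithm maintains a growing set of *anchors*. For every anchor $x$ and group $l$, it retains the nearest group-$l$ supplier $f_l(x)$ that arrived after $x$ became an anchor. It also retains the first $\min\{k,|F_l|\}$ suppliers of each group for padding.

**Lemma 2.** *Given a set $P$ of stored points with radii $(r_x)_{x\in P}$, a polynomial-time procedure* SELECT *either fails or returns a feasible $S$ with $d(x,S)\le r_x$ for all $x\in P$. It succeeds if there is an injection $\phi$ from $P$ to an optimal solution such that each $x$ is within $r_x$ of a retained supplier in the group of $\phi(x)$.*

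Let $r(P)$ be the least common radius for which SELECT succeeds, or $\infty$ if there is none. We find it by trying all distances from $P$ to retained suppliers.

### 3.2 Algorithm for Announced Arrival

The announcing client may be discarded, but it leaves an anchor nearby. That anchor retains a substitute for the optimal supplier. Without fairness we can open a supplier for every anchor. With fairness we must decide which anchors receive suppliers from a scarce group, and an optional table $\rho$ records the information needed for this decision.

For $I\subseteq[k]$, let $Q_I$ be the set of current anchors whose ranks in order of creation lie in $I$.

**Algorithm 1** (for one guess $R$). Start with $Q=\emptyset$ and $\rho\equiv0$.

1. **Client arrival.** Add client $c$ to $Q$, as an anchor, if $d(c,Q)>2R$. Drop the guess if $|Q|>k$. If the table is used, then set $\rho(I)\leftarrow\max\{\rho(I),d(c,Q_I)\}$ for every $I$.
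2. **Supplier arrival.** Update the retained suppliers.
3. **Post-streaming stage.** Apply one of two rules.
   - *Net rule:* run SELECT on $Q$ with radius $r(Q)$. The certificate is $2R+r(Q)$.
   - *Table rule:* for each $I$, run SELECT on $Q_I$ with radius $r(Q_I)$. The certificate is $\rho(I)+r(Q_I)$.

Over all guesses, return a solution with the smallest certificate. The algorithm does not need to know $\theta$.

**Lemma 3.** *Let $D=\theta R^*$, and suppose that every client, once processed, is within $\lambda$ of an anchor. Every supplier $o\in F_l$ with lag at most $D$ has an anchor $x(o)$ such that:*

1. *both $o$ and $f_l(x(o))$ are within $\lambda+D$ of $x(o)$;*
2. *$x(o)$ exists by the time any client within $R^*$ of $o$ has been processed.*

**Theorem 1.** *On $\theta$-announced streams, deterministic one-pass oracle algorithms achieve:*

- *(a) ratio $7+2\theta+\epsilon$ in $O(gmk)$ space and polynomial time;*
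- *(b) ratio $5+2\theta+\epsilon$ with $g2^k$ additional stored distances;*
- *(c) for $m=1$, ratio $5+2\theta+\epsilon$ in $O(gk)$ space and polynomial time.*

When the space is known, anchors need not be clients. Online set cover then reduces $\lambda$ from $2R$ to $R$.

**Theorem 2.** *On $\theta$-announced streams in a known space, a deterministic one-pass algorithm achieves ratio $5+2\theta+\epsilon$ with $O(gmk\log^3M)$ bits. With $g(\log M)^{O(k)}$ additional bits, it achieves $3+2\theta+\epsilon$.*

### 3.3 Algorithm for Random Arrival

A short prefix of a random stream probably contains no optimal supplier, yet its net covers almost all clients. We can afford to store the exceptions.

**Algorithm 2** (for one guess $R$, given $n$ and $\delta\in(0,1)$).

1. Build the greedy net $Q_0$ of the clients among the first $\ell=\lfloor\delta n/(2k)\rfloor$ items.
2. Store in $Z$ every later client that is more than $2R$ from $Q_0$. Members of $Q_0\cup Z$ become anchors on arrival. Drop the guess if $|Q_0|>k$ or $|Z|>4k^2/\delta^2$.
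3. After the stream, build the greedy net $Q_1$ of $\{c\in Z:d(c,Q_0)>4R\}$. Run SELECT on $Q_0\cup Q_1$, with radius $R$ on $Q_0$ and $3R$ on $Q_1$.

Return the solution of the smallest successful guess.

**Theorem 3.** *Fix an optimal solution whose nonempty clusters have sizes $n_1,\dots,n_h$. Algorithm 2 uses $O(gmk^2/\delta^2)$ space and polynomial time. In uniformly random order, it returns a feasible solution of cost at most $(5+\epsilon)R^*$ with probability at least*
$$\prod_{i=1}^h\frac{n_i}{n_i+1}-\delta .$$

## 4 Matching Lower Bounds

### 4.1 Announced Arrival

Fix $\theta\ge1$. Let $\gamma=5+2\theta$ in the oracle model and $\gamma=3+2\theta$ in the known-space model.

We hide an announced supplier among many decoys. Doing so once is insufficient, because the supplier that serves the earlier clients is then a good substitute. We therefore hide that supplier too, and repeat for four levels. The next lemma describes $t$ copies of this chain.

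**Lemma 4.** *For $t\ge1$ and $N\ge2$, each model has a random stream prefix of $t(8N+1)$ items, together with further points $z_Y$ for $Y\subsetneq[t]$. Its suppliers are blue or red, each red supplier has a label in $[t]$, and some suppliers are called hidden. The following hold when any fixed list of clients $z_Y$ is appended.*

1. *All client–supplier distances are at least 1. If $X\subseteq[t]$ is contained in no listed $Y$, then $4t$ blue and $|X|$ red suppliers, all with lag at most $\theta$, serve all clients within distance 1.*
2. *A non-hidden supplier is at distance at least $\gamma$ from $z_Y$. The distance is at least $\gamma+2$ unless the supplier is red with label outside $Y$.*
3. *An algorithm with memory at most $N/(48t)$ outputs a set of stream suppliers containing a hidden one with probability at most $1/6$. In the oracle model, only held items count toward this bound.*

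*In the oracle model the space has at most $t(8N+1)+2^t$ points. In the known-space model it is fixed, with $\log M=O(t+\log N)$.*

**Theorem 4.** *Consider a randomized one-pass algorithm that attains its ratio with probability at least $2/3$ on every $\theta$-announced stream. It may be given $n$, $\theta$ and $R^*$.*

- *(a) A ratio below $\gamma$ requires $\Omega(n)$ memory, even for $m=1$ and $k=5$. This counts held items in the oracle model, and bits in a known space with $M=n^{O(1)}$.*
- *(b) A ratio below $\gamma+2$ requires $2^{\Omega(k)}$ memory, even with two groups, one nontrivial bound and $\log n=O(k)$. This counts held items plus auxiliary bits in the oracle model, and bits in a known space with $\log M=O(k)$.*

### 4.2 Random Arrival

**Theorem 5.** *Consider a randomized oracle algorithm that holds at most $s$ items, has unlimited auxiliary memory, and reads the stream in uniformly random order. The following instances exist with $m=1$ and $R^*=1$.*

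- *(a) For any $n_1,\dots,n_k\ge1$, $N\ge1$ and $\Lambda\ge2$, an instance with these optimal cluster sizes and $N+k$ suppliers, on which the algorithm achieves cost below $\Lambda$ with probability at most $\prod_i\frac{n_i}{n_i+1}+\frac{ks}{N+1}$.*
- *(b) For any $t\ge1$ and $1\le L<N$, an instance with $k=2t$, $n=t(2N+2)$ and optimal clusters of sizes $N-L$ and $L+1$, on which it achieves cost below 5 with probability at most $(2/3)^t+3tsL/N$.*

Take $t=2$ and $L=\lfloor\sqrt N\rfloor$ in (b). Every cluster then has $\Omega(\sqrt n)$ clients, yet beating ratio 5 with probability $2/3$ requires $\Omega(\sqrt n)$ held items.

## 5 Conclusion

One earlier client per optimal supplier suffices for a constant approximation. In the oracle model, the constant is 5 for random order and 7 for adversarial order. Fairness raises the latter to 9 unless the memory is exponential in $k$.

# Appendix

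## A Proofs for the Algorithms

### A.1 Proof of Lemma 1

The first claim is the insertion rule. Two clients within $R^*$ of one supplier are at most $2R^*\le2R$ apart. Hence distinct net members have distinct optimal suppliers. ∎

### A.2 Proof of Lemma 2

Build a network with the following arcs:

- from the source to each $x\in P$, with capacity 1;
- from $x$ to group $l$, with capacity 1, if a retained group-$l$ supplier is within $r_x$ of $x$;
- from group $l$ to the sink, with capacity $\alpha_l$, and to a pool node, with capacity $\beta_l-\alpha_l$;
- from the pool to the sink, with capacity $k-\sum_l\alpha_l$.

An integral flow of value $|P|$ exists exactly when $P$ can be assigned to adjacent groups with loads $y_l$ satisfying
$$y_l\le\beta_l\ \text{ for all } l,\qquad \sum_l\max\{\alpha_l,y_l\}\le k .$$
SELECT fails if there is no such flow. Otherwise it chooses, for each $x$, a retained supplier within $r_x$ in the assigned group. This gives at most $y_l$ distinct suppliers in group $l$. It then pads any group with fewer than $\alpha_l$ suppliers up to $\alpha_l$, which is possible because $\alpha_l\le\min\{k,|F_l|\}$. The result is feasible.

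Given an injection $\phi:P\to S^*$, assign $x$ to the group of $\phi(x)$. Then $\max\{\alpha_l,y_l\}\le|S^*\cap F_l|$, so both conditions hold. ∎

### A.3 Proof of Lemma 3

Let $e$ be the first client of the stream within $D$ of $o$. By the lag bound, $e$ precedes $o$. Since $D\ge R^*$, no client within $R^*$ of $o$ precedes $e$.

Let $x(o)$ be an anchor within $\lambda$ of $e$ that exists once $e$ is processed. This gives claim 2 and $d(o,x(o))\le\lambda+D$. The supplier $o$ arrives after $x(o)$ is created, so $f_l(x(o))$ is at least as close to $x(o)$ as $o$ is. ∎

### A.4 Proof of Theorem 1

Every client is within $2R$ of $Q$ and within $\rho(I)$ of the final $Q_I$. Hence every certificate bounds the cost of its solution, for every surviving guess. It suffices to bound the certificates of the good guess, which survives by Lemma 1.

Take $S^*$ from Definition 1, and let $S^\circ\subseteq S^*$ consist of its suppliers with lag at most $D=\theta R^*$. Lemma 3 applies with $\lambda=2R$. If client $c$ is within $R^*$ of $o\in S^\circ\cap F_l$, then
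$$d(c,f_l(x(o)))\le R^*+2\lambda+2D. \tag{1}$$

**(a)** Map each member of $Q$ to a supplier of $S^\circ$ within $R^*$. This map is injective by Lemma 1. Lemma 2 and (1) give
$$2R+r(Q)\le 2R+R^*+2\lambda+2D. \tag{2}$$
The right side is $6R+R^*+2D\le(7+2\theta+\epsilon)R^*$.

**(b)** Let $I$ be the set of ranks of the anchors $x(o)$, for $o\in S^\circ$. Both claims of Lemma 3 together give $\rho(I)\le R^*+\lambda+D$. Choosing one preimage $o$ for each of these anchors defines an injection into $S^*$, so $r(Q_I)\le\lambda+D$ by Lemma 2. Therefore
$$\rho(I)+r(Q_I)\le R^*+2\lambda+2D. \tag{3}$$
The right side is $4R+R^*+2D\le(5+2\theta+\epsilon)R^*$.

**(c)** Run the algorithm with $\min\{k,\beta_1\}$ in place of $k$, and take the smallest surviving guess. Output all existing suppliers $f_1(x)$, for $x\in Q$, padded to $\alpha_1$ if necessary. This set is feasible. The chosen guess is at most the good one, and Lemma 3 does not require $R\ge R^*$. Thus (1) bounds the cost by $(5+2\theta+\epsilon)R^*$.

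Each guess holds $O(k)$ anchors and $O(mk)$ suppliers, and the table has $2^k$ entries. ∎

### A.5 Proof of Theorem 2

We use the following result of Alon et al. [1]. For a set system with $p$ elements and $q$ sets known in advance, a deterministic online algorithm covers each requested element on arrival. It selects $O(\log p\log q)$ times as many sets as an optimal cover of the requests.

Apply it to the $M$ balls of radius $R$ in $U$, requesting a client only if it is not yet covered. The centers of the selected balls are the anchors, so $\lambda=R$. For $R\ge R^*$ there are at most $A=O(k\log^2M)$ anchors, and we drop any guess that exceeds this bound. Each request adds an anchor, and the online algorithm's state can be recomputed from the requests. Thus $O(mA\log M)$ bits per guess suffice.

Maintain the greedy net $Q$ as well. The derivation of (2) is unchanged, so the net rule has certificate at most $4R+R^*+2D\le(5+2\theta+\epsilon)R^*$.

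For the table rule, store $\rho(I)$ for all sets $I$ of at most $k$ anchor ranks. There are at most $(eA/k)^k=(\log M)^{O(k)}$ entries, and each distance is encoded by a pair of points. By (3), the certificate is at most $2R+R^*+2D\le(3+2\theta+\epsilon)R^*$. ∎

### A.6 Proof of Theorem 3

A client is either within $4R$ of $Q_0$, or belongs to $Z$ and is within $2R$ of $Q_1$. Every successful guess therefore has cost at most $5R$. It remains to show that the good guess succeeds with the stated probability.

Let the optimal clusters be $K_i$, with suppliers $o_i$. We exclude three events.

1. *Some $o_i$ precedes all of $K_i$.* The relative orders of the disjoint sets $K_i\cup\{o_i\}$ are independent. This event has probability $1-\prod_i n_i/(n_i+1)$.
2. *Some $o_i$ is among the first $\ell$ items.* This has probability at most $k\ell/n\le\delta/2$.
3. *$|Z|>4k^2/\delta^2$.* We show that this has probability at most $\delta/2$.

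For the third event we use the standard analysis of greedy on a random prefix. Imagine continuing the net through the whole stream. Let $u_j$ count the clients after position $j$ that are more than $2R$ from the net at time $j$. The sequence $u_j$ is nonincreasing, and $u_\ell=|Z|$. Given the first $j$ items, the next joins the net with probability $u_j/(n-j)\ge u_j/n$. Summing over $j=0,\dots,\ell$ gives $k\ge(\ell+1)\,\mathbb E|Z|/n$. Hence $\mathbb E|Z|\le2k^2/\delta$, and Markov's inequality applies.

Suppose that none of the events occurs. Members of $Q_0\cup Q_1$ are pairwise more than $2R$ apart, so they lie in distinct clusters.

If $q\in Q_0\cap K_i$, then $o_i$ arrives after $q$. So $q$ retains a supplier of its group within $R$.

If $q\in Q_1\cap K_i$, take $e\in K_i$ preceding $o_i$. Since $d(e,q)\le2R$ and $d(q,Q_0)>4R$, we have $d(e,Q_0)>2R$. Thus $e$ is outside the prefix and belongs to $Z$. It retains a supplier in the group of $o_i$ within $R$ of itself, and hence within $3R$ of $q$.

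SELECT now succeeds by Lemma 2. Each guess has $O(k^2/\delta^2)$ anchors, which gives the space bound. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 4 in the Oracle Model

**Points.** For $u\in[t]$ and $1\le j\le4$, take a block $A_j^u$ of $N$ clients and a block $B_j^u$ of $N$ suppliers. Independently in each block, choose one uniformly random *hidden* point, written $a_j^u$ or $b_j^u$. The other block points are *ordinary*. Add a non-hidden supplier $b_0^u$, the *hub*, and put $A_5^u=\{z_Y:u\notin Y\}$.

*Copy $u$* consists of its eight blocks, its hub and $A_5^u$. Set $\chi_u(y)=0$ if $y$ is in copy $u$, and $\chi_u(y)=1$ otherwise. Suppliers in $B_4^u$ are red with label $u$, and all others are blue. Assign heights
$$H(b_0^u)=0,\qquad H(A_j^u)=(j-1)(1+\theta)+1,\qquad H(B_j^u)=j(1+\theta).$$
The prefix presents the blocks one at a time in nondecreasing height, followed by the hubs.

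**Metric.** Use shortest-path distances in the graph with these edges.

- *Short edges* join $b_j^u$ to all of $A_{j+1}^u$ with length 1, for $0\le j\le4$. They also join $a_j^u$ to $b_j^u$ with length $\theta$, for $1\le j\le4$.
- *Long edges* join each ordinary client $x$ in copy $u$ to each $y\ne x$ with $H(y)\ge H(x)$. Their length is $H(y)-H(x)+2+2\chi_u(y)$.

We claim that if $x$ is ordinary in copy $u$, $y\ne x$ and $H(y)\ge H(x)$, then
$$d(x,y)=H(y)-H(x)+2\chi_u(y)+\begin{cases}2&\text{if $x$ is a client},\\4+2\theta&\text{if $x$ is a supplier}.\end{cases}\tag{4}$$
In particular, the distance does not depend on whether $y$ is hidden.

Define the *excess* of an edge traversed from $p$ to $q$ as its length minus $(H(q)-H(p))$. Upward short edges have excess 0. Every other traversal has excess at least 2, and a long edge with $\chi_u=1$ has excess at least 4.

Let $x$ be an ordinary client. It has no upward short edge, so every path from $x$ has excess at least 2. If the total excess is below 4, the first edge stays in copy $u$ and all later edges are upward short edges. These also stay in copy $u$, so $\chi_u(y)=0$. This proves the lower bound in (4), and the long edge from $x$ to $y$ attains it.

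Let $x$ be an ordinary supplier. Its neighbors are exactly the ordinary clients $x'$ with $H(x')\le H(x)-\theta$. By the client case, the shortest route to $y$ through such an $x'$ in copy $v$ has length
$$H(y)-H(x)+2\big(H(x)-H(x')\big)+4+2\big(\chi_v(x)+\chi_v(y)\big).$$
We have $H(x)-H(x')\ge\theta$ and $\chi_v(x)+\chi_v(y)\ge\chi_u(y)$. Both are equalities for an ordinary client in the block of copy $u$ just below $x$. This proves (4).

**Property 1.** All edges have length at least 1. Select $b_0^u,\dots,b_3^u$ for every $u$, and $b_4^u$ for $u\in X$. Their short edges reach all block clients and every $z_Y$ with $X\not\subseteq Y$. Each hidden $b_j^u$ is preceded by $a_j^u$, and each hub by $A_1^u$. So all their lags are at most $\theta$.

**Property 2.** By (4), an ordinary supplier in $B_j^u$ is at distance
$$5+2\theta+(4-j)(1+\theta)+2\chi_u(z_Y)$$
from $z_Y$. A hub is at distance at least $H(z_Y)=5+4\theta$. Since $\theta\ge1$, the property follows.

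**Property 3.** Suppose the algorithm holds at most $s$ items, and fix its coins. Consider a reference run on the blocks in which all queries are answered by (4), as if every point were ordinary. This run is independent of the hidden positions. At the end of a given block, it holds that block's hidden position with probability at most $s/N$.

With probability at least $1-8ts/N\ge5/6$, this happens for no block. The real run then equals the reference run, by induction on the queries. Indeed, a queried pair contains at most one hidden point, which lies in the current block. The other point is then ordinary and no higher, so (4) gives the true distance. Consequently every hidden supplier is discarded. ∎

### B.2 Proof of Lemma 4 in the Known-Space Model

**Space.** Put $T=2^{48t}$. Let $\pi$ range over words of length at most 4 on $[N]$. For $u\in[t]$, $\tau\in[T]$ and $Y\subsetneq[t]$, the points are:

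- $b(u,\pi,\tau)$, for all $\pi$;
- $a(u,\pi)$, for $|\pi|\ge1$;
- $z(\pi,Y)$, for $|\pi|=4$.

Whenever the endpoints exist, join $b(u,\pi,\tau)$ to $a(u,\pi)$ with length $\theta$, to each $a(u,\pi i)$ with length 1, and to each $z(\pi,Y)$ having $u\notin Y$ with length 1. Take the shortest-path metric. Then $\log M=O(t+\log N)$.

**Stream.** Choose $w\in[N]^4$ and tags $\tau_{u,j,i}\in[T]$ uniformly and independently. Stage $j=1,\dots,4$ presents the clients $a(u,w_{<j}i)$ for all $u,i$, and then the suppliers $b(u,w_{<j}i,\tau_{u,j,i})$. Those with $i=w_j$ are hidden. The hubs $b(u,\emptyset,1)$ come last. Stage-4 suppliers are red with label $u$, and all others are blue. Set $z_Y=z(w,Y)$.

**Property 1.** Select the hubs, the hidden suppliers of stages 1 to 3, and the hidden stage-4 suppliers with $u\in X$. Coverage and lags follow from the edges as in Section B.1.

**Property 2.** Forgetting $u$, $\tau$ and $Y$ maps each edge to an edge of equal length in a tree, in which the images of the $z$-points are leaves. In this tree, $z_Y$ is at distance $3+2\theta+(4-j)(1+\theta)$ from a non-hidden stage-$j$ supplier, and at distance $5+4\theta$ from a hub.

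It remains to treat $j=4$ and $u\in Y$. A path from $z_Y$ first enters a copy other than $u$, and copies meet only at $z$-points. So the path has an interior $z$-point. Its image enters and leaves a leaf there, which adds 2 to the tree distance.

**Property 3.** Fix $u$ and $j$, and write $\tau_i=\tau_{u,j,i}$. Condition on the coins, the other tags, and all letters of $w$ except $w_j$. The memory state $\sigma$ after stage $j$ is then a function of $\tau_1,\dots,\tau_N$. The letter $w_j$ is uniform and independent of these tags, and the output is a function of $(\sigma,w_j)$.

The tags are independent and $\sigma$ has at most $N$ bits, so
$$I(\tau_{w_j};\sigma\mid w_j)=\frac1N\sum_i I(\tau_i;\sigma)\le1 .$$
By Fano's inequality, any guess of $\tau_{w_j}$ from $(\sigma,w_j)$ is correct with probability at most $2/\log_2T=1/(24t)$. An output that consists of stream suppliers and contains this hidden supplier yields a correct guess. A union bound over the $4t$ hidden suppliers gives $1/6$. ∎

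### B.3 Proof of Theorem 4

**(a)** Apply Lemma 4 with $t=1$ and append $z_\emptyset$. Put all suppliers in one group with range $[0,5]$. Property 1 with $X=\{1\}$ shows that $R^*=1$ and that the stream is $\theta$-announced. By property 2, a solution of cost below $\gamma$ contains a hidden supplier. By property 3, the memory must exceed $N/48$, where $n=8N+2$.

**(b)** Let $\kappa=\lfloor k/9\rfloor\ge1$ and $t=2\kappa$. Let $W$ be the family of $\kappa$-subsets of $[t]$, and put $N=|W|\ge2^\kappa$. Give the red group the range $[0,\kappa]$ and the blue group the trivial range $[0,k]$. Let $s$ be the algorithm's memory. If $s>N/(48t)$ we are done, so assume otherwise.

Suppose that Alice and Bob hold sets $W_A,W_B\subseteq W$ that share at most one element. Deciding whether the sets intersect requires $\Omega(N)$ bits of communication, even with public coins and error $1/3$ [11, 15]. They can use the algorithm as follows.

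1. They sample the space and prefix of Lemma 4 with public coins, and exchange $|W_A|$ and $|W_B|$ to determine $n$.
2. Alice runs the algorithm on the prefix and on the clients $z_Y$ for $Y\in W\setminus W_A$.
3. She sends its state to Bob, who continues with $z_Y$ for $Y\in W\setminus W_B$.
4. Bob sends the set $P$ of labels of red suppliers in the output. They answer "intersecting" exactly when $P\in W_A\cap W_B$.

They answer "disjoint" if the run fails or exceeds its memory bound. A held item can be named with $O(\kappa)$ bits, so the communication is $O((s+1)\kappa)$. The protocol never errs on disjoint sets.

Now suppose that $W_A\cap W_B=\{X\}$. The stream contains $z_Y$ exactly for $Y\in W\setminus\{X\}$. Property 1 gives a feasible solution of cost 1 with $8\kappa$ blue and $\kappa$ red suppliers, and shows that the stream is $\theta$-announced. With probability at least $2/3-1/6=1/2$, the output is feasible, has cost below $\gamma+2$, and contains no hidden supplier.

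We claim that $P=X$ in that event. Feasibility gives $|P|\le\kappa$. If $P\ne X$, some $Y\in W\setminus\{X\}$ contains $P$. By property 2, the client $z_Y$ is then at distance at least $\gamma+2$ from the output, a contradiction.

Two independent repetitions reduce the error to $1/4$. Hence $(s+1)\kappa=\Omega(N)$, so $s=2^{\Omega(k)}$. Both $\log n$ and $\log M$ are $O(k)$. ∎

### B.4 Proof of Theorem 5

**(a)** For each $i$, take a set $K_i$ of $n_i$ clients at mutual distance 2, and a supplier $o_i$ at distance 1 from them. Add $N$ decoy suppliers, and set all other distances to $\Lambda$. A solution of cost below $\Lambda$ must contain every $o_i$.

Fix $i$. Condition on the coins and on the positions of all items except $o_i$ and the decoys. Then $o_i$ is uniform over $N+1$ positions. Until the first client of $K_i$ arrives, the execution does not depend on which position it takes. So $o_i$ is held at that moment with probability at most $s/(N+1)$.

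Outside these $k$ events, success requires every $o_i$ to follow a client of $K_i$. That has probability $\prod_i n_i/(n_i+1)$.

**(b)** A gadget has a set $A$ of $N$ clients with a subset $K$ of size $L$, and a set $B$ of $N$ suppliers with a special member $b$. It has one more supplier $o$ and one more client $z$. Take the shortest-path metric of these edges:

- length 2 within $A$, length 3 between $A$ and $B$, and length 4 within $B$;
- length 1 from $o$ to $A\setminus K$, and from $b$ to $K\cup\{z\}$.

Distances within $A\cup B$ equal the values 2, 3 and 4 above, except between $b$ and $K$. The pair $\{o,b\}$ serves the gadget within distance 1. Every supplier other than $b$ is at distance 5 from $z$.

Take $t$ gadgets, with all distances between gadgets equal to 10. A solution of cost below 5 contains every special supplier. In each gadget independently, $b$ precedes both $o$ and $z$ with probability $1/3$. It suffices to show that, for a given gadget, $b$ both does so and is output with probability at most $3sL/N$.

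Condition on the coins and the arrival order, except for the permutations within this gadget's $A$ and $B$. Consider a reference run up to the first arrival of $o$ or $z$, in which all queries within $A\cup B$ receive the default answers 2, 3 and 4.

At most $2Ns$ pairs of $A\times B$ are ever held together in this run. Each belongs to $K\times\{b\}$ with probability $L/N^2$. Thus the real run differs from the reference run with probability at most $2sL/N$. The reference run holds $b$ at its end with probability at most $s/N$. The sum is at most $3sL/N$. ∎

## C Limitations and Future Work

**Limitations.** We treat disjoint groups and assume known bounds on $R^*$. Algorithm 2 also uses the stream length. Theorem 2 bounds only the memory carried between items, and its computation may examine the whole space. The random-order lower bounds are proved only in the oracle model.

**Future work.** Two thresholds remain open in a known space: that for random order, and that for announced streams without fairness in memory polynomial in $k$ and $\log M$. We also do not know whether the dependence on $k$ in Theorem 3 can be made linear.
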